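# A SHORT PROOF OF CONVERGENCE FOR PARTIALLY ASYNCHRONOUS FIXED POINT ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tseng, Bertsekas, and Tsitsiklis proved that partially asynchronous implementations of $x := f(x)$ converge, whatever the bound on the delays, when $f:\mathbb R^n\to\mathbb R^n$ is continuous, is pseudo-nonexpansive in the maximum norm, has a nonempty convex set of fixed points, and satisfies two coordinatewise conditions. A short, self-contained proof of this theorem is given. It rests on the observation that a limit of time shifts of the iteration keeps a constant distance from every fixed point. The convexity hypothesis turns out to be unnecessary. As an application, the underrelaxed, partially asynchronous iteration is shown to converge for every mapping of $\mathbb R^n$ that is nonexpansive in the maximum norm and has a fixed point.

**Key words.** asynchronous algorithms, bounded delays, nonexpansive mappings, maximum norm, invariance principle

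**AMS subject classifications.** 47H09, 65Y05, 68W15

## 1. Introduction.

This paper gives a short proof of the main convergence theorem of Tseng, Bertsekas, and Tsitsiklis [11, Prop. 2.1]. All the conclusions of that theorem are obtained, and one of its hypotheses is removed. No result of [11] is assumed.

The model is that of [11]. A fixed point of $f=(f_1,\dots,f_n):\mathbb R^n\to\mathbb R^n$ is sought by $n$ processors, one for each coordinate. Processor $i$ acts at the times in an infinite set $\mathcal T_i$ of nonnegative integers. At a time $t\in\mathcal T_i$ it reads the possibly outdated vector

$$x^i(t)=\big(x_1(\tau_{i1}(t)),\dots,x_n(\tau_{in}(t))\big),$$

where the $\tau_{ij}(t)$ are integers. Starting from an arbitrary $x(0)$, with $x(t)=x(0)$ for $t<0$, the iterates are

$$x_i(t+1)=\begin{cases}f_i(x^i(t))&\text{if }t\in\mathcal T_i,\\ x_i(t)&\text{otherwise.}\end{cases}\tag{1.1}$$

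The sets $\mathcal T_i$ and the times $\tau_{ij}(t)$ together form the *schedule*. It is restricted as follows.

*Assumption A* (Partial asynchronism). For some positive integer $B$, all $i$, and all $t\in\mathcal T_i$:

(a) $t-B<\tau_{ij}(t)\le t$ for every $j$.

(b) $\mathcal T_i$ meets $\{t+1,\dots,t+B\}$.

(c) $\tau_{ii}(t)=t$.

The proof in [11] shows that a Lyapunov function decreases strictly within $2nB+B-1$ steps, and then applies a compactness argument. The decrease is the laborious part, and it uses the convexity of the set of fixed points. The textbook account [3, § 7.2], as I recall it, has the same plan, and I know of no other proof of the full theorem. Related convergence results work under different hypotheses: linear mappings [1], paracontractions [6], firm nonexpansiveness together with infinitely many synchronous steps [2], or a Hilbert norm and a stepsize that shrinks with the delay bound [7].

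Here compactness is used first, and no decrease has to be established. This order of argument is that of LaSalle's invariance principle [9] and of the method of limiting equations [10]. The fact that limit sets of nonexpansive dynamics lie on spheres about fixed points is also classical [5], and Borkar and Soumyanath [4] used it, in the maximum norm, for the differential equation $\dot x=f(x)-x$. The contribution here is to obtain this sphere property in the presence of delays (Lemma 2.3(b)) and to notice that it makes the hardest part of the proof in [11] unnecessary.

The theorem is proved in § 2, where the steps shared with [11] are also identified. An application, which is not needed for the theorem, is given in § 3.

## 2. The convergence theorem.

Let $X^*$ be the set of fixed points of $f$, let $\|x\|=\max_i|x_i|$, and let $\rho(x)=\inf_{p\in X^*}\|x-p\|$. For $x\in\mathbb R^n$ and $p\in X^*$, put

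$$I(x;p)=\{i : |x_i-p_i|=\|x-p\|\},$$

$$U(x;p)=\{u : u_j=x_j\text{ for }j\in I(x;p),\ \ |u_j-p_j|<\|x-p\|\text{ for }j\notin I(x;p)\}.$$

Two assumptions are made on $f$.

*Assumption B.*

(a) $f$ is continuous.

(b) $X^*$ is nonempty.

(c) $f$ is pseudo-nonexpansive: $\|f(x)-p\|\le\|x-p\|$ for all $x\in\mathbb R^n$ and $p\in X^*$.

(d) Whenever $p\in X^*$ and $\|x-p\|=\rho(x)>0$, some $i\in I(x;p)$ satisfies $f_i(u)\ne u_i$ for all $u\in U(x;p)$.

*Assumption C.* For all $i$, $x\in\mathbb R^n$, and $p\in X^*$, if $f_i(x)\ne x_i$, then $|f_i(x)-p_i|<\|x-p\|$.

These are the assumptions of [11],¹ except that B(b) there also requires $X^*$ to be convex. Assumption C can be secured by underrelaxation. This is [11, Lemma 2.1]; it is reproved here for use in § 3 only.

**LEMMA 2.1.** *Let $h$ satisfy Assumption B, and let $f_i(x)=(1-\gamma_i)x_i+\gamma_ih_i(x)$ with $0<\gamma_i<1$ for each $i$. Then $f$ has the same fixed points as $h$ and satisfies Assumptions B and C.*

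*Proof.* Since $f_i(x)=x_i$ exactly when $h_i(x)=x_i$, the fixed points agree, and $f$ inherits B(a), B(b), and B(d). The numbers $x_i$ and $h_i(x)$ lie within $\|x-p\|$ of $p_i$ for any fixed point $p$. The number $f_i(x)$ lies between them, strictly so if they differ. This gives B(c) and C. □

The idea of the main proof is as follows. In the limit, a coordinate that moves lands strictly inside the limiting cube about a fixed point $p$. The coordinates on the boundary of that cube therefore eventually freeze. If $p$ is a nearest fixed point, Assumption B(d) forces one of them to move, unless the cube is a single point.

**PROPOSITION 2.1.** *Under Assumptions A, B, and C, the sequence $\{x(t)\}$ defined by (1.1) converges to a fixed point of $f$.*

*Proof.* For $p\in X^*$, let

$$D(t;p)=\max_{0\le s<B}\|x(t-s)-p\|.$$

By A(a), every vector read at time $t$ lies within $D(t;p)$ of $p$. By (1.1) and B(c), so does $x(t+1)$. Hence $D(t;p)$ is nonincreasing in $t$ and has a limit $r(p)$, and $\{x(t)\}$ is bounded. It suffices to find $p\in X^*$ with $r(p)=0$.

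**LEMMA 2.2.** *There is a sequence $\{y(t)\}_{t\in\mathbb Z}$ that obeys (1.1), for a schedule in which A(a) and A(c) hold and each processor acts at least once in any $B$ consecutive times, such that*

$$\max_{0\le s<B}\|y(t-s)-p\|=r(p),\qquad\forall t\in\mathbb Z,\ \forall p\in X^*.\tag{2.1}$$

*Proof.* Let $\sigma(t)$ list the processors that act at time $t$, together with their delays $t-\tau_{ij}(t)$. By A(a), $\sigma$ takes finitely many values. A diagonal argument gives times $t_k\to\infty$ such that, for every $t\in\mathbb Z$, the vectors $x(t_k+t)$ converge to some $y(t)$ and $\sigma(t_k+t)$ equals some $\bar\sigma(t)$ for all large $k$. The schedule $\bar\sigma$ has the stated properties by Assumption A. Since $f$ is continuous, letting $k\to\infty$ in (1.1) at time $t_k+t$ shows that $y$ obeys (1.1) with this schedule. The left side of (2.1) is $\lim_kD(t_k+t;p)=r(p)$. □

Write $y^i(t)$ for the vector that processor $i$ reads at time $t$ in this limiting run, and let

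$$J(t;p)=\{i : |y_i(t)-p_i|=r(p)\}.$$

**LEMMA 2.3.** *For all $t\in\mathbb Z$ and all $p\in X^*$:*

(a) *If $i\in J(t+1;p)$, then $y_i(t+1)=y_i(t)$. In particular, $J(t+1;p)\subseteq J(t;p)$.*

(b) $\|y(t)-p\|=r(p)$.

*Proof.* (a) If $y_i(t+1)\ne y_i(t)$, then processor $i$ acts at time $t$, and by A(c) the vector $u=y^i(t)$ satisfies $f_i(u)\ne u_i$. Assumption C, A(a), and (2.1) then give $|y_i(t+1)-p_i|<\|u-p\|\le r(p)$, so $i\notin J(t+1;p)$.

(b) By (2.1), $\|y(t)-p\|\le r(p)$, and $J(t';p)$ is nonempty for some $t'\ge t$. By (a), $J(t;p)$ is then nonempty, so equality holds. □

To finish, choose a point $p$ of the nonempty closed set $X^*$ nearest to $y(0)$. By Lemma 2.3(b), the distance from $y(t)$ to each fixed point is independent of $t$. Thus $p$ is nearest to *every* $y(t)$:

$$\rho(y(t))=\|y(t)-p\|=r(p),\qquad\forall t\in\mathbb Z.$$

By Lemma 2.3(a), from some time $s$ on, the set $J(t;p)$ equals a fixed set $J=I(y(s);p)$, and the coordinates $y_j(t)$ with $j\in J$ are constant. The other coordinates satisfy $|y_j(t)-p_j|<r(p)$ for $t\ge s$. By A(a), every vector read at a time $t\ge s+B$ therefore belongs to $U(y(s);p)$.

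Suppose that $r(p)>0$. Let $i\in J$ be the index that B(d) provides for $y(s)$ and $p$. Let $t\ge s+B$ be a time at which processor $i$ acts, and let $u=y^i(t)$. Then

$$y_i(t+1)=f_i(u)\ne u_i=y_i(t),$$

although $y_i$ is constant from time $s$ on. Hence $r(p)=0$, and $x(t)\to p$. □

Several ingredients above come from [11]. The monotonicity of $D$ is a fixed-center version of its Lemma 2.2, and Lemma 2.3(a) corresponds to its Lemma 2.3(a)–(b). The finiteness of the set of local schedules, and the use of B(d) on frozen coordinates, are also taken from there.

The saving comes from Lemma 2.3(b). Assumption B(d) concerns a fixed point nearest to a single vector. The Lyapunov function of [11] is instead centered at a fixed point that is best for a window of $B$ vectors, and this point need not be nearest to any one of them. The mismatch is repaired in [11] by moving the center along a segment in $X^*$ and estimating the effect on each coordinate. In the limiting run all vectors have the same nearest fixed points, so there is nothing to repair. The optimization over centers, the perturbation estimates, the count of $2nB+B-1$ steps, and the convexity of $X^*$ all drop out.

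> ¹ In the copy of [11] available to me, the inequality in Assumption C reads $|f_i(x)-x_i|<\|x-p\|$. The form stated above is the one established in Lemma 2.1 of [11] and used in its Lemma 2.3(a), so it is the intended one. With the other reading the theorem is false. Take $f(x)=(1-\psi(x))x/2+\psi(x)(x_2,x_1)$, where $\psi:\mathbb R^2\to[0,1]$ is continuous, equals $1$ at $(2,1)$ and $(1,2)$, and vanishes at distance more than $1/4$ from both. Then $X^*=\{0\}$, Assumption B and the misprinted inequality hold, and $f$ exchanges $(2,1)$ and $(1,2)$.

## 3. Nonexpansive mappings.

Call $h:\mathbb R^n\to\mathbb R^n$ *nonexpansive* if $\|h(x)-h(y)\|\le\|x-y\|$ for all $x$ and $y$. The fixed points of such a mapping need not form a convex set. With convexity gone from Assumption B, however, the whole assumption holds as soon as there is a fixed point. The proof uses Brouwer's theorem, that a continuous self-map of a nonempty compact convex subset of $\mathbb R^n$ has a fixed point. The device of seeking a fixed point on a face of a cube also appears, as I recall, in [4].

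**PROPOSITION 3.1.** *A nonexpansive mapping $h$ that has a fixed point satisfies Assumption B.*

*Proof.* Parts (a)–(c) are immediate. Suppose that (d) fails for $x$ and $p$, and move the origin to $p$. Put $\beta=\|x\|=\rho(x)>0$ and $I=I(x;0)$. For each $i\in I$ there is $u^i\in U(x;0)$ with $h_i(u^i)=x_i$. Let $V$ be the finite set consisting of $x$ and the $u^i$. Choose $\varepsilon\in(0,1/2]$ so that $|v_j|\le(1-2\varepsilon)\beta$ for all $v\in V$ and $j\notin I$. The set

$$K=\{w : \|w\|\le\varepsilon\beta,\ \ w_i=\varepsilon x_i\text{ for all }i\in I\}$$

is compact and convex, and it contains $\varepsilon x$. Checking the coordinates in $I$ and outside $I$ separately gives

$$\|v-w\|\le(1-\varepsilon)\beta,\qquad\forall v\in V,\ \forall w\in K.\tag{3.1}$$

Let $w\in K$. Since $h(0)=0$, we have $\|h(w)\|\le\varepsilon\beta$. For $i\in I$, (3.1) also gives

$$|x_i-h_i(w)|=|h_i(u^i)-h_i(w)|\le(1-\varepsilon)\beta.$$

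As $|x_i|=\beta$, these two bounds force $h_i(w)=\varepsilon x_i$. Thus $h$ maps $K$ into itself and has a fixed point in $K$. By (3.1) with $v=x$, it follows that $\rho(x)\le(1-\varepsilon)\beta<\beta$, a contradiction. □

Combining Lemma 2.1 with Propositions 2.1 and 3.1 gives the following.

**COROLLARY 3.1.** *Let $h:\mathbb R^n\to\mathbb R^n$ be nonexpansive in the maximum norm and have a fixed point, and let $\gamma_1,\dots,\gamma_n\in(0,1)$. Under Assumption A, the iteration (1.1) with $f_i(x)=(1-\gamma_i)x_i+\gamma_ih_i(x)$ converges to a fixed point of $h$.*

The synchronous case with equal $\gamma_i$ is contained in Ishikawa's theorem [8]. The mappings of [11, §§ 3, 6, 7] are nonexpansive regardless of the irreducibility and connectivity hypotheses imposed there. Those hypotheses can therefore be omitted from the statements of convergence to a fixed point, provided that a fixed point exists.

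Finally, $h(x_1,x_2)=(x_1,|x_1|)$ is nonexpansive, and its fixed points form the graph of the absolute value. The mapping $f(x)=(x+h(x))/2$ thus satisfies Assumptions B and C with a nonconvex $X^*$. Proposition 2.1 is consequently strictly more general than its counterpart in [11].

## 4. Conclusion.

The convergence theorem of [11] follows from three facts about a limiting run: its extreme coordinates eventually freeze, its distance to each fixed point is constant, and Assumption B(d) rules out frozen extreme coordinates at a positive distance from a nearest fixed point. Like the original theorem, the result gives no rate of convergence. The argument also bypasses, and does not recover, the finite-time decrease in [11, Lemma 2.3(c)], which is not part of the theorem.

## REFERENCES

[1] J. M. BAHI, *Asynchronous iterative algorithms for nonexpansive linear systems*, J. Parallel Distrib. Comput., 60 (2000), pp. 92–112.

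[2] A. BENAHMED, *A convergence result for asynchronous algorithms and applications*, arXiv:math/0703410, 2007.

[3] D. P. BERTSEKAS AND J. N. TSITSIKLIS, *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall, Englewood Cliffs, NJ, 1989.

[4] V. S. BORKAR AND K. SOUMYANATH, *An analog scheme for fixed point computation. I. Theory*, IEEE Trans. Circuits Systems I, 44 (1997), pp. 351–355.

[5] C. M. DAFERMOS AND M. SLEMROD, *Asymptotic behavior of nonlinear contraction semigroups*, J. Funct. Anal., 13 (1973), pp. 97–106.

[6] L. ELSNER, I. KOLTRACHT, AND M. NEUMANN, *Convergence of sequential and asynchronous nonlinear paracontractions*, Numer. Math., 62 (1992), pp. 305–319.

[7] H. HEATON AND Y. CENSOR, *Asynchronous sequential inertial iterations for common fixed points problems with an application to linear systems*, arXiv:1808.04723, 2018.

[8] S. ISHIKAWA, *Fixed points and iteration of a nonexpansive mapping in a Banach space*, Proc. Amer. Math. Soc., 59 (1976), pp. 65–71.

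[9] J. P. LASALLE, *The Stability of Dynamical Systems*, SIAM, Philadelphia, 1976.

[10] G. R. SELL, *Nonautonomous differential equations and topological dynamics. II. Limiting equations*, Trans. Amer. Math. Soc., 127 (1967), pp. 263–283.

[11] P. TSENG, D. P. BERTSEKAS, AND J. N. TSITSIKLIS, *Partially asynchronous, parallel algorithms for network flow and other problems*, SIAM J. Control Optim., 28 (1990), pp. 678–710.
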